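# Probabilistic Classifiers and the Priors they Need

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which concepts a probabilistic classifier can recognize when its class prior is prescribed. For two classes, Jaeger showed that nothing is lost by making the prior uniform, on any level of his hierarchy of order-$k$ association classifiers. We show that this depends on the number of classes. A naive Bayesian classifier with an arbitrary prescribed prior recognizes all linearly separable concepts with three classes, but not all with four. On level $k$ the prior is dispensable for up to $2^k$ classes, and indispensable from $2^{36k}$ classes on. However many classes there are, one further level always makes up for a prescribed prior. As a consequence we obtain a linearly separable concept that naive Bayes learns from no class-balanced data set. We also show that irrelevant features can take the place of the prior on every level except the lowest, and determine up to logarithmic factors how many of them our hard concepts require.

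## 1. Introduction

A naive Bayesian classifier consists of one feature distribution for each class and a prior over the classes. Studies of its expressivity usually treat both parts as free. Often, however, the prior is not free. It is absent when one classifies by likelihood alone, it is uniform when the training data have been balanced, and in general it is dictated by the class frequencies in the data.

Jaeger (2003) introduced the hierarchy of order-$k$ association classifiers, with naive Bayes at $k=1$, in a *Bayesian* version with a prior and a *classical* version without one. He proved that, apart from the empty concept, both recognize exactly the concepts separable by a polynomial of degree $k$. Most of his proof is devoted to removing the prior: with two classes there is one normalization condition to meet, and the intermediate value theorem meets it. With $m$ classes there are $m-1$ such conditions, which leads to the following question:

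> *(Q1)* Does every $m$-class concept recognized by an order-$k$ classifier remain recognizable when the prior is prescribed, for example to be uniform?

Where the answer is negative, one would like to know how much the prior is worth:

> *(Q2)* By how much must the model be enlarged to make up for a prescribed prior?

Neither question appears to have been considered. That naive Bayes has linear decision boundaries is classical (Duda & Hart, 1973; Peot, 1996). Later work relates Bayesian network classifiers to logistic regression (Roos et al., 2005), to inner product spaces (Nakamura et al., 2005), and to families of polynomials (Varando et al., 2015), always with an adjustable prior. The closest negative results are geometric: not every affine partition of Euclidean space is a Voronoi diagram (Ash & Bolker, 1985), or a Bregman Voronoi diagram (Boissonnat et al., 2010). These results concern the exact position of the boundaries. A concept only prescribes the labels of finitely many points, so it has an open set of representations, all of which must be excluded.

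We answer *(Q1)* completely for naive Bayes, where the answer is positive exactly for $m\le 3$. For general $k$ we show that the critical number of classes is $2^{\Theta(k)}$. To *(Q2)* we give two answers. One more order of association always suffices. For $k\geq 2$, but not for $k=1$, it also suffices to add features on which the concept does not depend.

## 2. Definitions and Main Result

We write $\log$ for the natural and $\lg$ for the binary logarithm. Throughout, $m\ge2$ and $k\ge1$.

**Definition 2.1** Let $\mathbb F^n=\{0,1\}^n$, and let $V_k$ be the space of real functions on $\mathbb F^n$ given by polynomials of degree at most $k$. A *prior* is a strictly positive probability vector $\pi=(\pi_1,\dots,\pi_m)$. An *order-$k$ classifier with prior $\pi$* consists of strictly positive distributions $P_1,\dots,P_m$ on $\mathbb F^n$ with $\log P_c\in V_k$. It labels $\boldsymbol x$ with the class $c$ that maximizes $\pi_cP_c(\boldsymbol x)$, ties going to the smallest index. It is *classical* if $\pi$ is uniform, and *naive* if $k=1$, that is, if the $P_c$ are product distributions.

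For $m=2$ these are the classifiers of (Jaeger, 2003).

**Definition 2.2** An *$m$-class concept* is a partition $A=(A_1,\dots,A_m)$ of $\mathbb F^n$ into nonempty sets. A classifier *recognizes* $A$ if it labels the instances in $A_c$ with $c$. Functions $f_1,\dots,f_m$ *represent* $A$ if for $\boldsymbol x\in A_c$ the smallest index $d$ maximizing $f_d(\boldsymbol x)$ is $c$. They do so *strictly* if the maximizer is always unique. We call $A$ *order-$k$ separable* (for $k=1$, *linearly separable*) if it has a representation in $V_k$. By $A^{+r}$ we denote the concept $(A_c\times\mathbb F^r)_c$, which has $r$ additional *irrelevant* features.

Subtracting $c\varepsilon$ from $f_c$, for small $\varepsilon>0$, makes a representation strict. Let $Z(f):=\sum_{\boldsymbol x}\exp f(\boldsymbol x)$. Setting $P_c=\exp(f_c)/Z(f_c)$, one sees that $A$ is recognized by an order-$k$ classifier with prior $\pi$ iff it has a representation in $V_k$ with

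$$Z(f_1)/\pi_1=\dots=Z(f_m)/\pi_m. \tag{1}$$

In particular, with a free prior the recognizable concepts are just the order-$k$ separable ones.

We will twice use the following fact about slices of the cube.

> *(S)* For integers $j\le j'$, the polytope $\{\boldsymbol y\in[0,1]^s \mid j\le\sum_i y_i\le j'\}$ is the convex hull of its 0/1 points.

Indeed, a vertex with a fractional coordinate would have coordinate sum $j$ or $j'$. It would then have a second fractional coordinate, and could be moved in two opposite directions.

**Example 2.3** Let $m\ge4$, $s=m+1$ and $n=2s$. Let $u$ be the sum of the first $s$ features and $v$ the sum of the others. Define a concept $A$ by the labels

$$\begin{cases}2&\text{if }u+v<s,\\ 3&\text{if }u+v>s,\\ \text{the element of }\{1,\dots,m\}\text{ nearest to }u&\text{if }u+v=s.\end{cases}$$

For $m=4$ there are ten features. The concept is linearly separable: take $f_c=2cu-c^2$, subtract $M(u+v-s)$ from $f_2$ and add it to $f_3$, with $M$ large.

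We claim that every naive classifier recognizing $A^{+r}$, for any $r\ge0$, satisfies

$$\min\{\pi_1,\pi_4\}<\max\{\pi_2,\pi_3\}. \tag{2}$$

Write $P_c(\boldsymbol x,\boldsymbol w)=\exp(l_c(\boldsymbol x))R_c(\boldsymbol w)$, where $R_c$ is a distribution on the irrelevant features and

$$l_c(\boldsymbol x)=\sum_{i=1}^n \big(x_i\log p_{ci}+(1-x_i)\log(1-p_{ci})\big).$$

We regard $l_c$ as an affine function on $[0,1]^n$. For every fixed $\boldsymbol w$, the functions $f_c=\log\pi_c+\log R_c(\boldsymbol w)+l_c$ represent $A$.

Let $c\in\{1,4\}$. The class $A_c$ contains all instances with $(u,v)=(c,s-c)$. For each $i$ it therefore contains an instance with $x_i=1$, and flipping $x_i$ leads into $A_2$. The function $f_c-f_2$ is nonnegative before the flip and nonpositive after it. By the rule for ties it is not zero both times, so $p_{ci}>p_{2i}$. Starting from an instance with $x_i=0$ gives $p_{ci}<p_{3i}$ in the same way.

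Choose $t_i\in(0,1)$ so that $p\mapsto t_i\log p+(1-t_i)\log(1-p)$ takes equal values at $p_{2i}$ and $p_{3i}$. This function is strictly concave, so it is larger at $p_{1i}$ and at $p_{4i}$. For $\boldsymbol t=(t_1,\dots,t_n)$ we obtain

$$l_2(\boldsymbol t)=l_3(\boldsymbol t)<\min\{l_1(\boldsymbol t),l_4(\boldsymbol t)\}. \tag{3}$$

Now put $d=2$ if $u(\boldsymbol t)+v(\boldsymbol t)\le s$, and $d=3$ otherwise. Put $c=1$ if $u(\boldsymbol t)\ge d$, and $c=4$ otherwise. Take $\boldsymbol b\in A_c$ with $(u,v)=(c,s-c)$. The segment from $\boldsymbol b$ to $\boldsymbol t$ contains a point $\boldsymbol y\ne\boldsymbol b$ with $u(\boldsymbol y)=d$. It satisfies $v(\boldsymbol y)\le s-2$ if $d=2$, and $v(\boldsymbol y)\ge s-3$ if $d=3$. By (S), applied to each half of the features, $\boldsymbol y$ lies in the convex hull of $A_d$.

Thus, for every $\boldsymbol w$, the affine function $f_c-f_d$ is nonnegative at $\boldsymbol b$ and nonpositive at $\boldsymbol y$, hence nonpositive at $\boldsymbol t$. Choosing $\boldsymbol w$ with $R_c(\boldsymbol w)\ge R_d(\boldsymbol w)$ and using (3) gives $\pi_c<\pi_d$. This proves (2).

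Our main result shows that four classes are the fewest for such an example, and describes what happens on the higher levels.

**Theorem 2.4** Let $\pi$ be any prior on $m$ classes.

(i) If $m\le\max\{3,2^k\}$, then every order-$k$ separable $m$-class concept is recognized by an order-$k$ classifier with prior $\pi$.

(ii) If $k=1$ and $m\ge4$, or if $m\ge2^{36k}$, then some order-$k$ separable $m$-class concept is recognized by no order-$k$ classifier with prior $\pi$.

(iii) Every order-$k$ separable $m$-class concept is recognized by an order-$(k+1)$ classifier with prior $\pi$.

In (i) and (iii) the classifier can be chosen to represent the concept strictly.

Appendix A contains the proof. The case $m=2$, $\pi=(1/2,1/2)$ of (i) is Jaeger's theorem. For uniform priors we obtain:

**Corollary 2.5** Classical and Bayesian naive classifiers recognize the same $m$-class concepts iff $m\le3$. Classical and Bayesian order-$k$ classifiers recognize the same $m$-class concepts if $k\ge\lg m$, and do not if $k\le(\lg m)/36$.

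## 3. Learning the Classifiers

Maximum likelihood inference sets the prior equal to the class proportions in the data, and fits each $P_c$ to the examples labelled $c$. Prescribing the prior therefore amounts to prescribing these proportions. In the following, data sets may be noisy, and contain examples of all classes.

**Theorem 3.1** In cases (i) and (iii) of theorem 2.4, with $\pi$ rational, a classifier of the stated order that recognizes the concept is learned from some data set with class proportions $\pi$. In contrast, a naive classifier recognizing the concept of example 2.3 is learned from no data set in which classes 1 and 4 are both at least as frequent as each of classes 2 and 3.

**Proof:** For the first statement, take a classifier without ties from theorem 2.4, and choose data with proportions $\pi$ whose empirical distribution in class $c$ is close to $P_c$. The maximum likelihood estimate is a continuous function of a strictly positive empirical distribution (this is the case $F=0$ of (4) below), and this function maps $P_c$ to itself. A sufficiently close approximation therefore preserves all labels.

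The second statement follows from (2), once we have excluded estimates with some $p_{ci}\in\{0,1\}$, $c\le4$. Each of $A_1,\dots,A_4$ contains both values of every feature. For $c=2,3,4$ the rule for ties requires $P_c>0$ on $A_c$, so $0<p_{ci}<1$. Then $P_2>0$ everywhere. Hence $P_1>0$ on $A_1$, and $0<p_{1i}<1$ as well. □

Balancing the classes can thus make a linearly separable concept unlearnable for naive Bayes, whichever examples are used and however often they are repeated. With three classes this cannot happen. What matters in (2) is the direction of the imbalance and not its size. Multiplying a representation by a small positive number shows that every separable concept is recognized with *some* priors arbitrarily close to the uniform one.

## 4. Geometric Conditions and Irrelevant Features

We now give a geometric condition under which a concept can be recognized with every prior.

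**Definition 4.1** A set $T\subseteq\mathbb F^n$ is *$k$-facial* if it is the zero set of a nonnegative function in $V_k$.

These are the vertex sets of the faces of the marginal polytope of the order-$k$ model. For example, an edge of the cube is 1-facial, because the Hamming distance to it is an affine function.

Let $\Delta$ be the simplex of probability vectors $\lambda\in\mathbb R^m$. The next proof follows Jaeger's idea of adding a common polynomial to all $f_c$. The intermediate value theorem is replaced by the lemma of Knaster, Kuratowski and Mazurkiewicz (1929): if $K_1,\dots,K_m\subseteq\Delta$ are closed, and every $\lambda$ belongs to some $K_c$ with $\lambda_c>0$, then the $K_c$ have a common point.

**Theorem 4.2** Let $A$ be order-$k$ separable. Suppose there is a continuous map $\lambda\mapsto\mu_\lambda$ from $\Delta$ to the distributions on $\mathbb F^n$ such that, whenever $\lambda_c=0$, the support of $\mu_\lambda$ lies in a $k$-facial set disjoint from $A_c$. Then for every prior $\pi$ there is a strict representation of $A$ in $V_k$ satisfying (1).

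**Proof:** Let $\delta=\min_c\pi_c/3$. Take a strict representation $(f_c)$ in $V_k$ and put $F=\max_cf_c$. After scaling the representation we have $\exp(f_c-F)\le\delta$ outside $A_c$.

For each $k$-facial $T$ fix $q_T\in V_k$ that vanishes on $T$ and is at least 1 elsewhere. Let $U$ be the uniform distribution, and choose $\varepsilon\in(0,1)$ with $\varepsilon E_Uq_T\le\delta$ for all $T$. Put $\nu_\lambda=(1-\varepsilon)\mu_\lambda+\varepsilon U$, and let $\eta_\lambda$ minimize

$$\sum_{\boldsymbol x}\Big(\exp\big(F(\boldsymbol x)+\eta(\boldsymbol x)\big)-\nu_\lambda(\boldsymbol x)\eta(\boldsymbol x)\Big) \tag{4}$$

over $\eta\in V_k$. This expression is strictly convex in $\eta$. Since $\varepsilon2^{-n}\le\nu_\lambda\le1$, it tends to infinity with $\|\eta\|$, uniformly in $\lambda$. So $\eta_\lambda$ exists, is unique, and depends continuously on $\lambda$. Differentiating (4) shows that $Q_\lambda=\exp(F+\eta_\lambda)$ is a distribution giving every function in $V_k$ the same expectation as $\nu_\lambda$.

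Consider

$$Z_c(\lambda):=Z(f_c+\eta_\lambda)=E_{Q_\lambda}\exp(f_c-F).$$

We have $\sum_cZ_c(\lambda)\ge1$, so $\max_cZ_c(\lambda)/\pi_c\ge1$. If $\lambda_c=0$, and $T$ is the facial set from the hypothesis, then

$$Z_c(\lambda)\le Q_\lambda(A_c)+\delta\le E_{Q_\lambda}q_T+\delta=\varepsilon E_Uq_T+\delta<\pi_c .$$

The closed sets $K_c$ of those $\lambda$ at which $c$ maximizes $Z_c(\lambda)/\pi_c$ therefore satisfy the hypothesis of the lemma. At a common point $\lambda$, the functions $f_c+\eta_\lambda$ satisfy (1), and they represent $A$ strictly. □

Letting $\mu_\lambda$ put mass $\lambda_c$ on a point $\boldsymbol a_c$ gives:

**Corollary 4.3** The conclusion of theorem 4.2 holds for an order-$k$ separable $A$ if there are $\boldsymbol a_c\in A_c$ such that every set of $m-1$ of these instances is $k$-facial.

Irrelevant features do not affect separability, but they create new facial sets. They can therefore do the work of the prior.

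**Theorem 4.4** Let $\pi$ be any prior on $m$ classes.

(i) Let $k\ge2$, and let $A$ be an order-$k$ separable $m$-class concept on $n$ features. If $r\ge(n+k)\lceil m^{1/k}\rceil$, then $A^{+r}$ is recognized by an order-$k$ classifier with prior $\pi$.

(ii) If $m\ge2^{36k}$, there is an order-$k$ separable $m$-class concept $A$ on $n\le2^{18}\lg m$ features such that $A^{+r}$ is not so recognized for any $r\le m^{1/k}/(150\lg m)$.

(iii) If $m\ge4$, there is a linearly separable $m$-class concept $A$ such that no $A^{+r}$ is recognized by a naive classifier with prior $\pi$.

For fixed $k\ge2$, the concepts in (ii) thus need $m^{1/k}$ irrelevant features, up to a factor $O(\log m)$ in either direction.

**Proof:** Recognizability of $A^{+r}$ is preserved when $r$ grows, since further features can be made uniform and independent in every class.

For (i), let $R=\lceil m^{1/k}\rceil$, name the classes by distinct tuples in $\{1,\dots,R\}^k$, and choose any $\boldsymbol a_c\in A_c$. Introduce features $w_{lj}$ and $z_{ij}$ for $l\le k$, $i\le n$, $j\le R$. Using the quadratic penalty of Rosenberg (1975), put

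$$q_0=\sum_l\Big(\sum_jw_{lj}-1\Big)^2+\sum_{i,j}\big(x_iw_{kj}-2(x_i+w_{kj})z_{ij}+3z_{ij}\big).$$

This is nonnegative. It vanishes iff each row of $\boldsymbol w$ contains exactly one 1, so that $\boldsymbol w$ encodes a tuple, and $z_{ij}=x_iw_{kj}$ for all $i,j$. Let $\boldsymbol a_c^+$ be the zero of $q_0$ in which $\boldsymbol x=\boldsymbol a_c$ and $\boldsymbol w$ encodes the name of $c$.

For a tuple $(j_1,\dots,j_k)$ and an affine function $g=g_0+\sum_ig_ix_i$, consider

$$w_{1j_1}\cdots w_{k-1,j_{k-1}}\Big(g_0w_{kj_k}+\sum_ig_iz_{ij_k}\Big). \tag{5}$$

This has degree at most $k$. On the zeros of $q_0$ it equals $g(\boldsymbol x)$ if $\boldsymbol w$ encodes the given tuple, and 0 otherwise. Let $\Gamma$ be a set of classes. Sum (5) over all tuples, taking for $g$ the Hamming distance to $\boldsymbol a_c$ if the tuple names a class $c\in\Gamma$, and $g=1$ otherwise. Adding a large multiple of $q_0$ gives a nonnegative polynomial of degree at most $k$ with zero set $\{\boldsymbol a_c^+\mid c\in\Gamma\}$. Now apply corollary 4.3.

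Part (ii) is proved in appendix A. For (iii), renumber the classes in example 2.3 so that those called 2 and 3 receive the two smallest prior probabilities. Then (2) fails. Its derivation is unaffected by the renumbering, as it only uses that ties are resolved by a fixed order. □

## 5. Conclusions

The equivalence of classical and Bayesian classifiers holds only as long as there are few classes relative to the order of association. For naive classifiers it ends at exactly three classes, and for order $k$ at a number exponential in $k$. The same is true for every prescribed prior. Yet the freedom to choose the prior is never worth more than one level of the hierarchy.

We have not determined the exact threshold for $k\ge2$, and have made no attempt to optimize the constant 36. What is the true base of the exponential, and what is the smallest number of classes for which order-2 classifiers need their prior? It would also be interesting to know whether some variant of the condition in theorem 4.2 characterizes the concepts that can be recognized with every prior.

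## A. Proof of Main Theorem

### Part (i)

Kahle (2010, theorem 13) proved that the marginal polytope of the order-$k$ model is $(2^k-1)$-neighborly. In our terms, every set of fewer than $2^k$ instances is $k$-facial. For $m\le2^k$ the claim therefore follows from corollary 4.3.

It remains to treat $k=1$, $m=3$. Fix a strict affine representation $(f_c)$. For a class $c$, with $d,d'$ the other two, the complement of $A_c$ is the union of

$$H_{dc}=\{f_d>f_c\}\quad\text{and}\quad H_{d'c}=\{f_{d'}>f_c\}.$$

Each of these is a linearly separable set, and hence connected along the edges of the cube (Ekin et al., 1999; Jaeger, 2003, section 4).

Suppose first that the two sets intersect for every $c$. Then the complement of every class is connected. Choose $\boldsymbol a_c\in A_c$. On the side $\lambda_c=0$ of the triangle $\Delta$, let $\mu_\lambda$ move a unit mass from $\boldsymbol a_d$ to $\boldsymbol a_{d'}$ along a path avoiding $A_c$, shifting it continuously across one edge at a time. Extend the map to $\Delta$ by interpolating linearly towards the uniform distribution at the barycenter. Edges are 1-facial, so theorem 4.2 applies.

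Otherwise the two sets are disjoint for some $c$. For $j\in\{d,d'\}$ the function $h_j=f_j-f_c$ is then positive on $A_j$, negative on $A_c$, and nonpositive on the remaining class. Hence $0,\ t_dh_d,\ t_{d'}h_{d'}$ represent $A$ strictly for all $t_d,t_{d'}>0$.

Take $\boldsymbol a\in A_c$ and $s>0$ with $\exp(sh_j(\boldsymbol a))<\pi_j/\pi_c$ for both $j$. Let $P$ be a strictly positive product distribution so concentrated at $\boldsymbol a$ that $E_P\exp(sh_j)<\pi_j/\pi_c$ for both $j$. Since $E_P\exp(th_j)\to\infty$ as $t\to\infty$, there is $t_j>s$ with $E_P\exp(t_jh_j)=\pi_j/\pi_c$. Adding $\log P$ to the three functions gives (1). □

### Part (iii)

Take a strict representation in $V_k$, shifted so that all $f_c\le-1$. Let $c^*$ be a class of largest prior probability. Choose an edge $\{\boldsymbol a,\boldsymbol b\}$ of the cube with $\boldsymbol a\in A_{c^*}$ and $\boldsymbol b\in A_d$ for some $d\ne c^*$. Let $q\in V_1$ be the Hamming distance to this edge.

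With $0<\varepsilon<\pi_d/4$, put $p_{c^*}=\varepsilon$, $p_d=1/2$, and $p_c=2\varepsilon$ for all other $c$. Then $c^*$ is the unique maximizer of $\pi_c(1-p_c)$, and $d$ is the unique maximizer of $\pi_cp_c$. Choose $l_c\in V_1$ with $l_c(\boldsymbol a)=\log(1-p_c)$ and $l_c(\boldsymbol b)=\log p_c$, and let

$$g_c=l_c+Mqf_c\in V_{k+1},\qquad P_c=\exp(g_c)/Z(g_c).$$

As $M\to\infty$ we have $Z(g_c)\to1$, so $P_c(\boldsymbol a)\to1-p_c$ and $P_c(\boldsymbol b)\to p_c$. Thus $\boldsymbol a$ and $\boldsymbol b$ are labelled correctly for large $M$. At every other instance $q\ge1$ and $\log(\pi_cP_c)=Mqf_c+O(1)$, so for large $M$ the label is the unique maximizer of $f_c$. □

### Part (ii)

The case $k=1$, $m\ge4$ is contained in theorem 4.4(iii). For $m\ge2^{36k}$ we prove the stronger theorem 4.4(ii).

We construct $2^{m-1}$ concepts, each of which determines its representation almost completely, up to a common factor and a common summand. These leave too few parameters to satisfy (1) for all the concepts. Reducing a polynomial to a function of a few statistics by averaging goes back to Minsky and Papert (1969), and was used with exponentially large weights by Sherstov (2013). The final count is of the kind used for VC dimensions by Goldberg and Jerrum (1995).

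Put $W=m^6$, and let $N=2^J$ be the least power of two with $N\ge16m^2W$. Then $N<32m^2W$ and $k\le J\le9\lg m$.

**Lemma A.1** There are $k$-element subsets $S_0,\dots,S_{J-1}$ of a set of at most $804J$ elements, such that the symmetric difference of any two or more of them has more than $k$ elements.

**Proof:** We first find $J_0=\lceil k/200\rceil$ such sets among $4k$ elements. This is trivial for $k\le200$. Otherwise $J_0\le k/100$. Choose $J_0$ subsets of a $3k$-element set, including each element independently with probability $1/4$. A single set has binomially distributed size with mean $3k/4$. A symmetric difference of two or more has binomially distributed size with mean at least $9k/8$.

By Hoeffding's inequality, a given set has more than $k$ elements, or a given symmetric difference at most $k$, with probability at most $\exp(-2(k/8)^2/(3k))=e^{-k/96}$. As $2^{k/100}e^{-k/96}<1$, all these events can be avoided. Fill each set up to size $k$ from $k$ further elements. This does not shrink any symmetric difference.

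Now take $\lceil J/J_0\rceil$ disjoint copies of this family, and keep $J$ of the sets. A symmetric difference involving two copies has at least $2k$ elements. The number of elements used is at most $4k(200J/k+1)\le804J$. □

As features we take 24 disjoint *blocks*, the $a$th of which carries a copy $(S_{aj})_j$ of this family. Their number is $n\le24\cdot804J\le2^{18}\lg m$. We add $r=\lfloor m^{1/k}/(150\lg m)\rfloor$ further features. From now on $V_k$ refers to $\mathbb F^{n+r}$, and $D$ is its dimension.

Let $\rho=m^{1/k}\ge2^{36}$. Since $\rho/\lg^2\rho\ge150\cdot2^{18}$, both $n$ and $r$ are at most $k\rho/(150\lg\rho)$. Hence

$$D\le\Big(\frac{e(n+r)}k\Big)^k\le\frac{m}{(25\lg\rho)^k}\le\frac m{25\lg m}. \tag{6}$$

The functions $\chi_S(\boldsymbol x)=\prod_{i\in S}(2x_i-1)$ with $|S|\le k$ form a basis of $V_k$. For $\boldsymbol y\in\mathbb R^{24J}$ define

$$u(\boldsymbol y)=\sum_{a=1}^{12}\sum_{j=0}^{J-1}2^{j-1}y_{aj},\qquad v(\boldsymbol y)=\sum_{a=13}^{24}\sum_{j=0}^{J-1}2^{j-1}y_{aj},\qquad\Phi=(u,v).$$

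Through $y_{aj}=\chi_{S_{aj}}(\boldsymbol x)$ we also regard $u$ and $v$ as elements of $V_k$. As such they take integer values of absolute value less than $6N$.

**Lemma A.2** Every $\boldsymbol y\in[-\frac12,\frac12]^{24J}$ with $\Phi(\boldsymbol y)\in\mathbb Z^2$ is a convex combination of points of $\{\pm1\}^{24J}$ with the same value of $\Phi$.

**Proof:** The coordinates of $u$ and of $v$ can be treated separately, so consider $u$. Let $s_j=\frac12\sum_{a\le12}y_{aj}$ and $\sigma_j=\sum_{i<j}2^is_i$. Then $\sigma_0=0$ and $\sigma_J=u(\boldsymbol y)$. Put $\theta_0=\theta_J=0$. For $0<j<J$, random rounding gives a random variable $\theta_j\in[-1,1]$ of mean zero such that

$$\sigma_j':=\sigma_j+2^j\theta_j\in u(\boldsymbol y)+2^j\mathbb Z .$$

This inclusion also holds for $j=0$ and $j=J$. The numbers

$$s_j'=(\sigma'_{j+1}-\sigma'_j)/2^j=s_j+2\theta_{j+1}-\theta_j$$

are therefore integers, with $\sum_j2^js_j'=u(\boldsymbol y)$ and $|s_j'-s_j|\le3$.

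Add $(s_j'-s_j)/6$ to each $y_{aj}$ with $a\le12$. The resulting random point has mean $\boldsymbol y$ and coordinates in $[-1,1]$, and its twelve coordinates with index $j$ sum to $2s_j'$. By (S), rescaled to $[-1,1]$ and applied for each $j$, it is a convex combination of sign vectors with the same sums. □

**Lemma A.3** There is a linear map $h\mapsto\bar h$ from $V_k$ to the affine functions on $\mathbb R^2$ with the following property. Let $\boldsymbol z\in\mathbb Z^2$ with $\|\boldsymbol z\|_\infty<N$. Then the fiber $X_{\boldsymbol z}=\{\boldsymbol x\mid\Phi(\boldsymbol x)=\boldsymbol z\}$ is nonempty. If $h\ge0$ on $X_{\boldsymbol z}$, then $\bar h(\boldsymbol z)\ge0$ and

$$|h(\boldsymbol x)-\bar h(\Phi(\boldsymbol x))|\le97JD\,\bar h(\boldsymbol z)\qquad\text{for all }\boldsymbol x\in\mathbb F^{n+r}. \tag{7}$$

If $h>0$ on $X_{\boldsymbol z}$, then $\bar h(\boldsymbol z)>0$.

**Proof:** Let $\mathcal S$ be the group generated by the $S_{aj}$ under symmetric difference. The generators are independent, so every $\boldsymbol y\in\{\pm1\}^{24J}$ arises from some $\boldsymbol x$. On the instances with a given $\boldsymbol y$, the function $\chi_S$ is constant if $S\in\mathcal S$ and has mean zero otherwise. The only members of $\mathcal S$ of size at most $k$ are $\emptyset$ and the $S_{aj}$. Grouping the terms of $h$ by cosets of $\mathcal S$, we get

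$$h(\boldsymbol x)=h_0(\boldsymbol y)+\sum_T\chi_T(\boldsymbol x)h_T(\boldsymbol y).$$

Here $h_0$ is affine, and $T\neq\emptyset$ ranges over representatives of minimum size of fewer than $D$ nontrivial cosets. Moreover, $h_0(\boldsymbol y)$ and $h_T(\boldsymbol y)$ are the means of $h$ and of $\chi_Th$ over the instances with the given $\boldsymbol y$. Define $\bar h$ by the unique decomposition

$$h_0(\boldsymbol y)=\bar h(\Phi(\boldsymbol y))+\langle\boldsymbol g,\boldsymbol y\rangle$$

in which $\boldsymbol g$ is orthogonal to the coefficient vectors of $u$ and $v$.

We need two observations. First, each $h_T$ depends only on the $y_{aj}$ of at most two blocks. To see this, let $T'$ be in the coset of $T$, with $|T'|\le k$, and suppose the parts $T_a,T'_a$ in block $a$ differ. Then $|T'_a|\ge k-|T_a|$. Outside block $a$, the set $T'$ has at least $|T|-|T_a|$ elements, since otherwise replacing $T'_a$ by $T_a$ would give a member of the coset smaller than $T$. Thus $k\ge k+|T|-2|T_a|$, that is, $|T_a|\ge|T|/2$. At most two blocks satisfy this.

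Second, any assignment of signs to the $y_{aj}$ of two blocks extends to a sign vector with $\Phi(\boldsymbol y)=\boldsymbol z$. Indeed, each coordinate of $\boldsymbol z$ can be written as $\sum_{j<J}2^js_j$ with $s_j\in\{-1,0,1\}$. For each $j$ we then need $6+s_j$ plus signs among twelve, which is compatible with any two prescribed signs. In particular $X_{\boldsymbol z}\ne\emptyset$.

Now let $h\ge0$ on $X_{\boldsymbol z}$. Then $h_0\ge0$ at all sign vectors with $\Phi=\boldsymbol z$, and by lemma A.2 at all points of $[-\frac12,\frac12]^{24J}$ with $\Phi=\boldsymbol z$. The same holds with strict inequalities throughout.

The coefficient vectors of $u$ and $v$ have disjoint supports, squared length $N^2-1$, and largest entry $N/4$. The point $\boldsymbol y_{\boldsymbol z}$ in their span with $\Phi(\boldsymbol y_{\boldsymbol z})=\boldsymbol z$ therefore has $\|\boldsymbol y_{\boldsymbol z}\|_\infty\le1/4$. As $h_0(\boldsymbol y_{\boldsymbol z})=\bar h(\boldsymbol z)$, the claims about the sign of $\bar h(\boldsymbol z)$ follow.

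If $\boldsymbol g\ne0$, evaluating $h_0$ at $\boldsymbol y_{\boldsymbol z}-\boldsymbol g/(4\|\boldsymbol g\|_\infty)$ gives

$$\bar h(\boldsymbol z)\ge\frac{\|\boldsymbol g\|_2^2}{4\|\boldsymbol g\|_\infty}\ge\frac{\|\boldsymbol g\|_\infty}4 .$$

Hence $|\langle\boldsymbol g,\boldsymbol y\rangle|\le96J\bar h(\boldsymbol z)$ for all sign vectors $\boldsymbol y$. For those with $\Phi(\boldsymbol y)=\boldsymbol z$, the nonnegativity of $h$ gives

$$|h_T(\boldsymbol y)|\le h_0(\boldsymbol y)\le(96J+1)\bar h(\boldsymbol z).$$

By the two observations, $|h_T(\boldsymbol y)|\le(96J+1)\bar h(\boldsymbol z)$ then holds for all sign vectors. Summing yields (7). □

*The concepts.* For $\boldsymbol b\in\{\pm1\}^{m-1}$ and $1\le c<m$ put

$$\ell_c(u)=cu-4c^2W+b_cW .$$

Let $A^{\boldsymbol b}$ be the concept on $\mathbb F^{n+r}$ represented by $\ell_1(u),\dots,\ell_{m-1}(u),v$. It is order-$k$ separable, and the last $r$ features are irrelevant to it.

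We have $\ell_{c+1}(u)-\ell_c(u)=u-u_c$ with $u_c=(8c+4+b_c-b_{c+1})W$. Thus $(8c+2)W\le u_c\le(8c+6)W$. Setting $u_0=-\infty$ and $u_{m-1}=\infty$, the instances with $u_{c-1}<u\le u_c$ have class $c$ if $v\le\ell_c(u)$, and class $m$ otherwise. In particular:

(a) For $u\in\{8cW,(8c+1)W\}$, the fiber over $(u,\ell_c(u))$ lies in class $c$, and the fiber over $(u,\ell_c(u)+1)$ in class $m$.

(b) For $c\le m-2$ and $v\in\{0,-W\}$, the fiber over $(u_c,v)$ lies in class $c$, and the fiber over $(u_c+1,v)$ in class $c+1$. Here we use $\ell_c(u_c)>0$.

All these points have coordinates of absolute value less than $16m^2W\le N$. So lemma A.3 applies to them, and all classes are nonempty.

*Their representations.* Suppose that an order-$k$ classifier with prior $\pi$ recognizes $A^{\boldsymbol b}$. For $c<m$ let $h_c=\log(\pi_cP_c)-\log(\pi_mP_m)$, and write

$$\bar h_c(u,v)=t_c\big(\ell_c(u)-v\big)+e_c(u),$$

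with $t_c\in\mathbb R$ and $e_c$ affine. We have $h_c\ge0$ on class $c$ and $h_c<0$ on class $m$. By (a) and lemma A.3, $0\le e_c(u)<t_c$ at $u=8cW$ and at $u=(8c+1)W$. So $t_c>0$, the slope of $e_c$ is at most $t_c/W$ in absolute value, and

$$|e_c(u)|\le(1+7N/W)t_c\le225m^2t_c\qquad\text{for }|u|\le6N .$$

We apply (7) at $\boldsymbol z=(8cW,\ell_c(8cW))$, where $\bar h_c(\boldsymbol z)<t_c$. Since $97JD\le35m$ by (6), at every instance

$$\big|h_c-t_c(\ell_c(u)-v)\big|\le226m^2t_c. \tag{8}$$

Next we compare the factors $t_c$. Let $t=\max_ct_c$, let $c\le m-2$, and put $G=\bar h_{c+1}-\bar h_c$. The coefficient of $v$ in $G$ is $t_c-t_{c+1}$. The coefficient $\alpha$ of $u$ satisfies

$$\alpha\le(c+1+1/W)t_{c+1}-(c-1/W)t_c\le mt .$$

By (b) and lemma A.3, $G(u_c,v)\le0\le G(u_c,v)+\alpha$ for both $v=0$ and $v=-W$. Hence $W|t_c-t_{c+1}|\le mt$. Summing over consecutive classes gives $|t_c-t|\le m^2t/W$ for all $c<m$.

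Put $\varphi_c=cu-4c^2W-v$. This is an integer-valued function on the instances that does not depend on $\boldsymbol b$. Both $\varphi_c$ and $\ell_c(u)-v=\varphi_c+b_cW$ are bounded in absolute value by $7mN\le224m^3W$. With (8) we obtain

$$|h_c-t\varphi_c-tb_cW|\le(226m^2+224m^5)t<tW .$$

So $h_c-t\varphi_c$ is nonzero and has the sign $b_c$ at *every* instance. On the other hand, the normalization of $P_c$ says that $E_{P_m}\exp(h_c)=\pi_c/\pi_m$. Therefore

$$b_c=\operatorname{sign}\Big(\frac{\pi_c}{\pi_m}-\sum_{\boldsymbol x}P_m(\boldsymbol x)\exp(t\varphi_c(\boldsymbol x))\Big)\qquad(1\le c<m). \tag{9}$$

*Counting.* Expanding $\log P_m$ in monomials, we can write $P_m(\boldsymbol x)=\prod_I\xi_I$, where the $\xi_I$ are positive parameters and $I$ ranges over the sets of at most $k$ features that all equal 1 in $\boldsymbol x$. Let $\tau=e^t$. Multiplied by $\tau^{7mN}$, the expressions in (9) become $m-1$ polynomials in the $D+1$ variables $\xi_I,\tau$. They have degree at most $D+14mN\le m^{10}$, and do not depend on $\boldsymbol b$.

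By a theorem of Warren (1968), $s$ real polynomials of degree at most $L$ in $p\le s$ variables attain at most $(4eLs/p)^p$ sign vectors in $\{\pm1\}^s$. By (6), the number of $\boldsymbol b$ for which (9) can hold is thus at most

$$(4em^{11})^{D+1}\le m^{24D}\le2^{24m/25}<2^{m-1}.$$

Hence some $A^{\boldsymbol b}$ is recognized by no order-$k$ classifier with prior $\pi$. This remains true when some or all of its $r$ irrelevant features are deleted, which proves theorem 4.4(ii) and part (ii) of theorem 2.4. □
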